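# The Cost of Forecast Error for Resource Discounts in the Online Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online assignment problem in which a discount is posted for each resource before the next task is known, and the task then chooses greedily. Contributions lie in $[0,1]$ and are known in advance only to within $\delta$. We prove that smoothed resource gradients lose at most $(1+o(1))/\ln(1/\delta)$ per assignment of the optimal offline solution, for every arrival order and every problem size. The same bound holds when resources and tasks are announced in batches over time and the comparison is with the best assignment within batches. In the batch model the bound is tight up to a constant factor for deterministic rules. Optimal dual variables, in contrast, can lose nearly $1/3-\delta$ per assignment even with a single batch.

*Keywords:* Assignment problem, Online assignment problem, Dynamic pricing, Forecast error, Linear programming duality

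## 1. Introduction

Consider a stock of resources and a sequence of tasks that arrive one at a time. An arriving task $l$ either takes an available resource $r$, which earns a contribution $c_{rl}$, or departs for good. We want the total contribution to be large. One way to steer the process is to attach a discount $d_{rt}$ to each resource at time $t$ and let the task maximize $c_{rl}-d_{rt}$. In a market, the tasks are buyers and the discounts are posted prices.

Spivey and Powell [1] proposed discounting each resource by its *gradient*, its marginal value to the problem that remains at time $t+1$. If the optimal offline solution is unique, these discounts reproduce it [2]. Spivey [3] gave a short proof based on Shapley's complementarity theorem [4] and extended the result to resource and task gradients. The intended application is a firm that faces similar problems day after day and can therefore forecast today's tasks. The theorems, however, require the exact contributions and the exact order of arrival.

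Work on dynamic pricing has removed the assumptions of known order and uniqueness. Cohen-Addad, Eden, Feldman, and Fiat [5] showed that prices revised between arrivals attain the offline optimum under every order and every way of breaking ties. They also showed that fixed prices cannot guarantee more than $2/3$ of it. Bérczi, Bérczi-Kovács, and Szögi [6] obtained exact optimality by posting a suitable optimal dual solution. Both schemes still use the exact contributions, and the margin by which the prices in [5] separate right choices from wrong ones shrinks as the number of resources grows.

Other guarantees do allow uncertainty about the tasks, but they secure half of the optimum [7] or approach it only when every resource has many copies [8]. We know of no earlier guarantee that tends to the optimum as the forecast improves, uniformly in the size of the problem.

How much, then, does a small forecast error cost? Suppose that contributions lie in $[0,1]$, that each is forecast to within $\delta$, and that we learn which task has arrived only after it has chosen. We allow resources and tasks to be announced in batches over time, and we compare with the best assignment that stays within batches. With one batch this is the offline optimum. We prove three results.

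1. Gradients of a smoothed assignment problem lose at most $(1+o(1))/\ln(1/\delta)$ per assignment as $\delta\to0$. The bound does not depend on the number of resources, tasks, or batches (Theorem 1).
2. When batches can be announced repeatedly, every deterministic rule for setting resource discounts can be made to lose $\Omega(1/\log(1/\delta))$ per assignment (Theorem 2).
3. Every rule that posts optimal dual variables of the remaining forecast problem can be made to lose nearly $1/3-\delta$ per assignment, even with one batch (Theorem 3).

So in the batch model the least possible loss is $\Theta(1/\log(1/\delta))$. A dispatcher who identifies each task before assigning it loses only $2\delta$. To hold the loss to $\varepsilon$, the dispatcher needs forecasts accurate to $\varepsilon/2$, while resource discounts need accuracy $2^{-\Theta(1/\varepsilon)}$. We do not know whether the logarithm is necessary when there is only one batch.

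Our smoothing is an exponential penalty on the dual, a standard device in linear programming [9]; exponential discounts are also familiar in online matching [10]. Part (a) of Lemma 3 is a smoothed form of Leonard's result [11] that minimal dual prices give each buyer her marginal contribution. The new ingredients are Lemma 2, which controls the removal of a whole resource, and part (b) of Lemma 3, which lets one vector of discounts stand in for the time $t+1$ gradients whichever task arrives.

## 2. The discount functions

A *network* $S$ consists of a finite set $R$ of available resources and a finite set $L$ of pending tasks. As in [3], we write $S-r$, $S-l$, and $S-rl$ for the network with $r$, $l$, or both removed. The network starts empty and changes through a finite sequence of events of two kinds.

- **Announcement.** A batch of new resources and tasks joins the network. We receive a forecast $\hat c_{rl}\in[0,1]$ for every new resource–task pair, including pairs with one old member.
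- **Arrival.** We post a real discount $d_{rt}$ for each available resource. Then some pending task $l$ arrives, with true contributions $c_{rl}\in[0,1]$ satisfying $|c_{rl}-\hat c_{rl}|\le\delta$. It makes a choice of largest net value, where resource $r$ has net value $c_{rl}-d_{rt}$ and leaving has net value $0$. We learn which task arrived and what it took, and both leave the network.

Every announced task eventually arrives. An adversary chooses the batches, the order of events, the true contributions, and the resolution of ties. A *rule* sets the discounts using only the past.

A *plan* is a set $M$ of disjoint pairs $(r,l)$ in which $r$ and $l$ belong to the same batch. A rule has *loss at most $\varepsilon$* if, whatever the adversary does, the total true contribution it collects is at least

$$\sum_{(r,l)\in M}(c_{rl}-\varepsilon)\qquad\text{for every plan }M.$$

With one batch of $n$ tasks, this is at least the offline optimum minus $\varepsilon n$. The dispatcher mentioned above has loss at most $2\delta$, since it can solve each batch with contributions $\hat c_{rl}-\delta$ and follow that solution.

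We now define the smoothed gradients. Fix $\tau>0$ and real weights $w_{rl}\le1$. Treat leaving as an option $0$ with $w_{0l}=0$ and price $p_0=0$, and let $R_0=R\cup\{0\}$. For $p\in\mathbb R^R$ put

$$g(z)=z-\tau+\tau e^{-z/\tau},\qquad u_l(p)=\max_{r\in R_0}\,(w_{rl}-p_r),$$

$$D_S(p)=\sum_{r\in R}g(p_r)+\sum_{l\in L}u_l(p).$$

The *smoothed value* of $S$ and the *smoothed gradient* of $r$ are

$$F(S)=\min_{p\in[0,1]^R}D_S(p),\qquad v_r(S)=\min_{p\in[0,1]^R}\bigl(D_S(p)+p_r\bigr)-F(S).$$

Thus $0\le v_r(S)\le1$ and $v_0(S)=0$. If $g(z)$ were replaced by $z$, then $D_S$ would be the dual objective of the assignment problem. In that case $F(S)$ would be the optimal value, and $v_r(S)$ would be the gain from adding a second copy of $r$.

For $\gamma\ge0$, let

$$\eta(\gamma)=\gamma+2\sqrt{\gamma\,\tau e^{1/\tau}}.$$

If $S_t$ is the network just before the arrival at time $t$, our rule uses

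$$w_{rl}=\hat c_{rl}-\delta-\eta(2\delta),\qquad d_{rt}=v_r(S_t)+\eta(2\delta).\tag{1}$$

These discounts are positive. Unlike the gradients in [3], they are computed on a network that still contains the task about to arrive.

## 3. Proofs

The function $g$ is convex, has its minimum $g(0)=0$ at zero, and satisfies $g(z)\ge z-\tau$. On $[0,1]$ its second derivative is at least

$$\mu=\frac{e^{-1/\tau}}{\tau}.$$

Each $u_l$ is convex. Hence $D_S$ has a unique minimizer $q$ on $[0,1]^R$, and

$$D_S(p)\ge F(S)+\frac{\mu}{2}\,\|p-q\|^2\qquad\text{for all }p\in[0,1]^R,\tag{2}$$

where the norm is Euclidean. The point $q$ also minimizes $D_S$ over all of $\mathbb R^R$, because raising a negative price to $0$, or lowering a price above $1$ to $1$, increases no term of $D_S$.

We need three lemmas.

**Lemma 1.** *(a) If $S$ has no tasks, then $F(S)=0$. (b) If $S$ is the disjoint union of $S'$ and $S''$, then $F(S)\ge F(S')+F(S'')$. (c) For every set $M$ of disjoint pairs in $S$, $F(S)\ge\sum_{(r,l)\in M}(w_{rl}-\tau)$.*

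*Proof.* All terms of $D_S$ are nonnegative, and taking $p=0$ gives (a). Giving a task more resources to choose from cannot lower $u_l$, which gives (b). For (c), every pair satisfies $g(p_r)+u_l(p)\ge(p_r-\tau)+(w_{rl}-p_r)$. □

In general a dual variable only bounds the cost of removing a resource from below. The next lemma shows that the smoothed dual variable bounds it from above.

**Lemma 2.** *If $q$ minimizes $D_S$, then $F(S)-F(S-r)\le q_r$ for every $r\in R$.*

*Proof.* Put $\rho_s=e^{-q_s/\tau}>0$ for $s\in R$. Call $(s,l)\in R_0\times L$ *tight* if $w_{sl}-q_s=u_l(q)$. For an array $y=(y_{sl})$ indexed by $R_0\times L$, write $y(s)=\sum_l y_{sl}$. Let $P$ be the set of nonnegative arrays that vanish outside the tight pairs and satisfy

$$\sum_{s\in R_0}y_{sl}=1\quad(l\in L),\qquad y(s)\le1\quad(s\in R).$$

These are transportation constraints, so $P$ has integral vertices [12]. We establish two claims.

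*Claim 1.* There is an $x\in P$ with $x(s)=1-\rho_s$ for every $s\in R$.

*Claim 2.* There is a $y\in P$ with $y(r)=0$ and $y(s)\ge x(s)$ for every $s\in R_0-r$.

*Proof of Claim 1.* Since $q$ is an unconstrained minimizer, zero is a subgradient of $D_S$ at $q$. The subgradients of $u_l$ at $q$ are the convex combinations of the vectors $-e_s$ with $(s,l)$ tight, where $e_s$ is the unit vector for $s$ and $e_0=0$. Write zero as the gradient of $\sum_s g(p_s)$ at $q$ plus one such combination for each $l$, and let $x_{sl}$ be the coefficients. Coordinate $s$ of this equation reads $x(s)=g'(q_s)=1-\rho_s$.

*Proof of Claim 2.* The point $x$ is a convex combination of integral points of $P$, and $x(r)<1$. Therefore some $z\in P$ has $z(r)=0$.

Regard $z-x$ as a flow. It sends $x_{sl}-z_{sl}$ from $s$ to $l$ when this amount is positive, and $z_{sl}-x_{sl}$ from $l$ to $s$ otherwise. Flow is conserved at every task, and the net outflow at $s\in R_0$ is $x(s)-z(s)$. Decompose the flow into cycles and into paths running from nodes of positive net outflow to nodes of negative net outflow [12].

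Obtain $y$ by applying to $x$ only the paths that start at $r$. Each $y_{sl}$ lies between $x_{sl}$ and $z_{sl}$, and the task equations still hold. The chosen paths carry a total of $x(r)$, so $y(r)=0$. For $s\ne r$ we have $x(s)\le y(s)\le\max\{x(s),z(s)\}$. Thus $y\in P$, which proves the claim.

Now put $\sigma_s=1-y(s)$ for $s\in R-r$, so that $0\le\sigma_s\le\rho_s$. The entries of $x$ and of $y$ both sum to $|L|$, and $y(0)\ge x(0)$. Hence

$$\sum_{s\in R-r}(\rho_s-\sigma_s)\le x(r)=1-\rho_r.\tag{3}$$

Take any $p\in[0,1]^{R-r}$. The array $y$ uses only tight pairs and does not use $r$. So the term of task $l$ in $D_{S-r}(p)$ is at least

$$\sum_{s\in R_0-r}y_{sl}(w_{sl}-p_s)=u_l(q)+\sum_{s\in R-r}y_{sl}(q_s-p_s).$$

Summing over tasks gives

$$D_{S-r}(p)\ge\sum_{l\in L}u_l(q)+\sum_{s\in R-r}\Bigl[g(p_s)+(1-\sigma_s)(q_s-p_s)\Bigr].$$

The bracket equals $q_s-\tau+\tau e^{-p_s/\tau}+\sigma_s(p_s-q_s)$. Since $0\le\sigma_s\le\rho_s$,

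$$\tau e^{-p_s/\tau}\ge\tau\sigma_s\,e^{-(p_s-q_s)/\tau}\ge\tau\sigma_s-\sigma_s(p_s-q_s).$$

The bracket is therefore at least $q_s-\tau+\tau\sigma_s=g(q_s)-\tau(\rho_s-\sigma_s)$. By (3),

$$D_{S-r}(p)\ge F(S)-g(q_r)-\tau(1-\rho_r)=F(S)-q_r.$$

Minimizing over $p$ finishes the proof. □

Lemma 2 suggests that task $l$ should face the minimizer of $D_{S-l}$, which plays the role of the time $t+1$ gradients. We cannot post that vector, because it depends on $l$. The next lemma shows that the gradients $v_r(S)$ serve nearly as well, for all tasks at once.

**Lemma 3.** *Let $l$ be a task of $S$, and let $\Delta=F(S)-F(S-l)$.*

*(a) We have $\max_{r\in R_0}\bigl(w_{rl}-v_r(S)\bigr)=\Delta$.*

*(b) If $r\in R$ and $w_{rl}-v_r(S)\ge\Delta-\gamma$, then $F(S)-F(S-rl)\le w_{rl}+\eta(\gamma)$.*

*Proof.* Let $q$ minimize $D_{S-l}$. For $r\in R_0$ define

$$a_r(p)=u_l(p)-(w_{rl}-p_r)\ge0,$$

$$G_r=\min_{p\in[0,1]^R}\bigl(D_{S-l}(p)-F(S-l)+a_r(p)\bigr)\ge0.$$

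We have $D_S(p)+p_r=D_{S-l}(p)+a_r(p)+w_{rl}$. Minimizing both sides gives

$$w_{rl}-v_r(S)=\Delta-G_r.\tag{4}$$

If $r$ attains the maximum in $u_l(q)$, then taking $p=q$ shows that $G_r=0$. This proves (a).

Under the hypothesis of (b), equation (4) gives $G_r\le\gamma$. Let $p$ attain the minimum defining $G_r$. By (2), applied to $S-l$,

$$\frac{\mu}{2}\|p-q\|^2+a_r(p)\le\gamma.$$

The function $a_r$ is a maximum of affine functions whose gradients $e_r-e_s$ have norm at most $\sqrt2$. Therefore

$$a_r(q)\le a_r(p)+\sqrt2\,\|p-q\|\le\gamma+2\sqrt{\gamma/\mu}=\eta(\gamma).$$

Applying Lemma 2 to $S-l$, we conclude that

$$
\begin{aligned}
F(S)\le D_S(q)&=F(S-l)+u_l(q)\\
&=F(S-l)-q_r+w_{rl}+a_r(q)\\
&\le F(S-rl)+w_{rl}+\eta(\gamma).\qquad\square
\end{aligned}
$$

We can now prove the main result.

**Theorem 1.** *In the model of Section 2, for every $\tau>0$, rule (1) has loss at most*

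$$\varepsilon=\tau+2\delta+\eta(2\delta).$$

*For a suitable $\tau$ depending only on $\delta$, we have $\varepsilon=(1+o(1))/\ln(1/\delta)$ as $\delta\to0$.*

*Proof.* We first show that each arrival earns at least the amount by which it lowers $F$. Suppose task $l$ arrives to the network $S$. By (1), for every resource $s$,

$$(c_{sl}-d_{st})-\bigl(w_{sl}-v_s(S)\bigr)=c_{sl}-\hat c_{sl}+\delta\in[0,2\delta].\tag{5}$$

By Lemma 3(a), the task's best net value is therefore at least $\Delta=F(S)-F(S-l)\ge0$.

If the task leaves, then $\Delta=0$ and $F$ does not change. If it takes $r$, then $c_{rl}-d_{rt}\ge\Delta$, so (5) gives $w_{rl}-v_r(S)\ge\Delta-2\delta$. By Lemma 3(b),

$$F(S)-F(S-rl)\le w_{rl}+\eta(2\delta)=\hat c_{rl}-\delta\le c_{rl}.$$

By Lemma 1(a), $F$ is zero at the beginning and at the end. By Lemma 1(b), announcing a batch $B$ raises $F$ by at least $F(B)$. The total contribution is thus at least $\sum_B F(B)$. For any plan $M$, Lemma 1(c) gives

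$$\sum_B F(B)\ge\sum_{(r,l)\in M}(w_{rl}-\tau)\ge\sum_{(r,l)\in M}(c_{rl}-\varepsilon).$$

It remains to choose $\tau$. For small $\gamma>0$, put $\lambda=\ln(1/\gamma)$ and $\tau=1/(\lambda-3\ln\lambda)$. Then $\gamma e^{1/\tau}=\lambda^{-3}$, so

$$\tau=\frac{1+o(1)}{\lambda},\qquad\eta(\gamma)=O(\lambda^{-2}).\tag{6}$$

Taking $\gamma=2\delta$ completes the proof. □

The guarantee degrades gradually if some forecasts are entirely wrong.

**Corollary 1.** *Suppose that $k$ of the tasks have arbitrary true contributions in $[0,1]$ and make arbitrary choices, while the others behave as in Section 2. Then rule (1) collects at least $\sum_{(r,l)\in M}(c_{rl}-\varepsilon)-3k$ for every plan $M$.*

*Proof.* Let $l$ be one of these tasks, and let $q$ minimize $D_{S-l}$. Removing $l$ lowers $F$ by at most $u_l(q)\le1$. By Lemma 2, removing the resource it takes lowers $F$ by at most $1$ more. Finally, if $l$ belongs to a pair of $M$, the true contribution of that pair exceeds its forecast by at most $1$. The rest of the proof of Theorem 1 is unchanged. □

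The lemmas also have a purely combinatorial consequence. Greedy matching with a fixed priority order on the resources cannot guarantee more than $2/3$ of a maximum matching [5, 13]. A bounded number of priority classes does much better if the classes can be revised.

**Corollary 2.** *Suppose a bipartite graph on $R\cup L$ is known and the tasks arrive in an unknown order. Before each arrival, knowing which tasks and resources remain, we sort the available resources into $K$ ordered classes. The task takes an arbitrary available neighbor in the lowest class that contains one, if there is any. The classes can be chosen so that the resulting matching has at least $1-(1+o(1))/\ln K$ times the maximum size, where $o(1)\to0$ as $K\to\infty$ uniformly over graphs.*

*Proof.* Let $w_{rl}$ be $1$ on edges and $0$ elsewhere. Divide $[0,1]$ into $K$ intervals of length $1/K$, and classify $r$ by the interval containing $v_r(S)$. If the arriving task has no available neighbor, then $\Delta=0$ by Lemma 3(a). Otherwise its choice satisfies the hypothesis of Lemma 3(b) with $\gamma=1/K$, so $F$ falls by at most $1+\eta(1/K)$. Initially $F$ is at least $1-\tau$ times the maximum size, by Lemma 1(c), and at the end it is zero. Now apply (6). □

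Next we show that the logarithm in Theorem 1 cannot be avoided. The adversary forces one mistake on a long path, makes the mistake permanent by repeated bisection, and then rebuilds the path from its pieces.

**Theorem 2.** *Let $0<\delta\le1/2$. In the model of Section 2, with repeated announcements allowed, no deterministic rule has loss less than*

$$\frac{1-\delta}{4\log_2(1/\delta)+16}.$$

*The bound is forced by instances with arbitrarily many tasks, forecasts in $\{0,1\}$, and batches of one resource and one task.*

*Proof.* Let $m=\lfloor1/\delta\rfloor+2$ and $b=\lceil\log_2(2m)\rceil$. Join an available resource and a pending task by an edge when their forecast is $1$. All other forecasts are $0$, and true contributions equal forecasts unless we say otherwise. A task *fails* if it does not take a neighbor, in which case it earns nothing.

Every component of the graph will be a path with fewer than $2m$ tasks. Call a path *even* or *odd* according to its number of vertices. An even path has the form $r_1l_1r_2l_2\cdots r_jl_j$.

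Each batch is an adjacent pair $(r,l)$. The adversary can use a batch to *join* two even paths, by making $r$ adjacent to the last task of one and $l$ adjacent to the first resource of the other. In the same way it can *extend* one even path by a pair, or start a path if there is none.

The adversary plays $T\ge m+1$ rounds. At the start of a round no odd path contains a task. A round has three steps.

1. While no even path has $m$ or more tasks, join two even paths if there are two, and otherwise extend. A path created in this step has at most $2m-1$ tasks.
2. Take an even path $r_1l_1\cdots r_jl_j$ with $j\ge m$, and let $d_i$ be the discount now posted for $r_i$. If $d_{i+1}-d_i<\delta$ for some $i<j$, send $l_i$, with its true contribution for $r_i$ lowered to $1-\delta$. Otherwise send $l_j$.
3. While some odd path contains a task, send the middle task of that path. If the path has $h$ tasks, this is task number $\lceil h/2\rceil$.

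After the last round the adversary sends all remaining tasks. Let $n$ be the total number of tasks and $f$ the number of failures during the rounds.

*Claim 1.* Every round contains a failure, so $f\ge T$.

*Claim 2.* At most $(4b+2)f$ tasks arrive during the rounds.

*Claim 3.* At most $m+1+f$ tasks remain after the last round.

*Proof of Claim 1.* In the second case of Step 2, $d_j-d_1\ge(m-1)\delta>1$. So $l_j$ strictly prefers the non-neighbor $r_1$ to its only neighbor $r_j$, and it fails.

In the first case, $l_i$ strictly prefers $r_{i+1}$ to $r_i$. If it does not fail, it takes $r_{i+1}$ and leaves the path $l_{i+1}r_{i+2}\cdots l_j$, which has more tasks than resources. Deleting an adjacent pair from such a path leaves another such path. Since Step 3 continues as long as one exists, it cannot end without a failure.

*Proof of Claim 2.* Give an odd path with $h$ tasks the score $\lceil\log_2(h+1)\rceil$, which is at most $b$. Let $\Phi\ge0$ be the total score of the odd paths. It starts at zero, and announcements do not change it.

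A successful arrival in Step 3 replaces an odd path having $h$ tasks by an odd path having at most $\lfloor h/2\rfloor$ tasks, and possibly an even path. It therefore lowers $\Phi$ by at least $1$.

Deleting one vertex from an even path leaves one odd piece, and deleting one from an odd path leaves at most two. Either way $\Phi$ rises by at most $b$. Hence any arrival raises $\Phi$ by at most $2b$. Apart from the successes in Step 3, the rounds contain at most $f+T\le2f$ arrivals. There are thus at most $4bf$ successes in Step 3.

*Proof of Claim 3.* Consider the number of pending tasks plus the number of paths that contain a task. A join leaves this quantity unchanged, a success does not increase it, and a failure increases it by at most $1$. Just after a path is extended or started, the quantity is at most $m+1$. It therefore never exceeds $m+1+f$ during the rounds.

The claims give $n\le(4b+3)f+m+1\le(4b+4)f$. The plan consisting of all $n$ announced pairs has true contribution at least $n-\delta T$, while the rule collects at most $n-f$. The difference is at least

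$$f-\delta T\ge(1-\delta)f\ge\frac{(1-\delta)\,n}{4b+4}.$$

Finally, $m\le2/\delta$ gives $b\le\log_2(1/\delta)+3$. □

The same proof applies to every run of a randomized rule, provided the adversary sees the discounts before choosing the next task.

Our last theorem explains why we do not use ordinary dual variables. Call a rule a *dual rule* if it always posts an optimal dual solution of the remaining forecast problem, that is, a vector $p\ge0$ minimizing

$$\sum_{r\in R}p_r+\sum_{l\in L}\max\Bigl\{0,\ \max_{r\in R}(\hat c_{rl}-p_r)\Bigr\}.$$

With one batch and $\delta=0$, a suitable dual rule is exactly optimal [6].

**Theorem 3.** *For $0<\delta<1/3$, no dual rule has loss less than $1/3-\delta$, even on instances with a single batch.*

*Proof.* Let $k\ge1$ and $m=2k+\lceil1/\delta\rceil$. The batch has $m$ *core* pairs $(r_i,l_i)$ and $k$ *extra* pairs. Core task $l_i$ is adjacent to $r_j$ for all $j\ge i$. Each extra task is adjacent to the resource in its own pair and to every core resource. Forecasts are $1$ on edges and $0$ elsewhere. True contributions will be $1-\delta$ on edges and $0$ elsewhere, except as stated below.

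We use complementary slackness. In any optimal assignment for the remaining forecast problem, every task makes a best choice under the forecasts and the posted discounts, and every unused resource has discount $0$.

The adversary plays $k$ rounds. At the start of each round the network consists of intact pairs and of resources with no neighbors. There is at least one extra pair, and there are $j\ge\lceil1/\delta\rceil+2$ core pairs, which we renumber in order. The intact pairs form an optimal assignment, so the core discounts satisfy $0\le p_1\le\dots\le p_j\le1$. Hence $p_{i+1}-p_i<\delta$ for some $i<j$.

First send $l_i$, with true contribution $1$ for $r_{i+1}$. Then $r_{i+1}$ is a best choice, and the task takes it.

The tasks $l_{i+1},\dots,l_j$ now outnumber their neighbors, so the intact pairs again form an optimal assignment. That assignment omits $l_{i+1}$, so every neighbor of $l_{i+1}$ has discount at least $1$. Send $l_{i+1}$, which leaves.

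The intact pairs are still optimal and do not use $r_i$, so $r_i$ has discount $0$. Send an extra task with true contribution $1$ for $r_i$. It takes $r_i$, and its own resource is left with no neighbors. The network has now returned to its earlier form, with two fewer core pairs and one fewer extra pair.

Of the $n=3k+\lceil1/\delta\rceil$ tasks, at least $k$ earn nothing. The plan of all original pairs earns at least $(1-\delta)n$. The loss is therefore at least $k/n-\delta$, which tends to $1/3-\delta$ as $k\to\infty$. □

## 4. Final comments

The three theorems turn on the value assigned to a spare resource. An optimal dual solution values it at zero, so in Theorem 3 it is given away at once and the same mistake can be forced again. Informally, the smoothed problem values a spare resource at about $\tau\ln j$ when any one of $j$ resources could be the spare. The rule then keeps the spare while it is useful, and halving $j$ costs only $O(\tau)$. Theorem 2 shows that an adversary can force a halving on a constant fraction of all arrivals.

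Each gradient in (1) is the difference of two convex minimizations over the unit cube, so it can be approximated in polynomial time. If the posted discounts are too low by at most $\xi$, the proof of Theorem 1 goes through with $\eta(2\delta+\xi)$ in place of $\eta(2\delta)$ throughout. Identical resources receive identical gradients by symmetry, so Theorem 1 also covers resources with integer capacities, using one discount for all units of a resource.

Several questions remain open.

- What is the least possible loss with a single batch? Theorem 1 applies, but the adversary of Theorem 2 needs announcements to rebuild its path. A loss polynomial in $\delta$ is not ruled out.
- Can a randomized rule beat the logarithm when the whole instance is fixed before the discounts are drawn?
- Our bound is additive. If contributions vary over many orders of magnitude and each is known to within a factor $1\pm\delta$, can resource discounts secure a fraction of the optimum that tends to $1$ as $\delta\to0$?
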